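# A Meet-in-the-Middle Algorithm for the Minmax Multidimensional Knapsack Problem, with Reductions to and from $k$-SUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minmax multidimensional knapsack problem (MKP), which models a joint chance constraint with finitely many scenarios. When the dimension is $n$ and at most $k$ scenarios can be discarded, the algorithm of Kress, Penn and Polukarov takes time $O(n^k)$. We give a deterministic algorithm for arbitrary real data that takes time $O(n^{\lceil k/2\rceil}\log n)$, in addition to a term linear in the input size. For fixed $k\ge3$ and presorted, polynomially bounded integer data, we then show that the MKP is solvable in time $\tilde O(n^\alpha)$ if and only if $k$-SUM is, for every $\alpha\ge k/2-10^{-4}$. For such data, recent $k$-SUM algorithms therefore give a randomized exponent below $\lceil k/2\rceil$ when $k$ is odd. When $k$ is even, the exponent $k/2$ can be lowered if and only if it can be lowered for $k$-SUM.

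**Keywords:** knapsack problem; chance constraints; meet in the middle; $k$-SUM; exact algorithm

## 1. INTRODUCTION

We present a faster exact algorithm for the minmax multidimensional knapsack problem (MKP). An instance consists of weighted vectors in $\mathbb R^n$, indexed by a set $S$ of scenarios. One must retain vectors of a prescribed minimum total weight so that the sum of their componentwise maxima is as small as possible. Kress, Penn and Polukarov [13] introduced the problem to solve a chance-constrained inventory model. Their Theorem 4.3 shows that it is NP-hard and solves it in time $O(n^k)$, where $k$ bounds the number of vectors that can be discarded.

We replace this bound by $O(n|S|+n^{\lceil k/2\rceil}\log n)$. The data may be arbitrary reals, and the implied constant does not depend on $k$ (Theorem 3.4). We then ask whether the exponent can be lowered further. For each fixed $k\ge 3$ and presorted, polynomially bounded integer data, we prove that the MKP and $k$-SUM admit the same running-time exponents in the range from $k/2-10^{-4}$ upward (Theorem 4.1). This range contains every exponent that we know to have been achieved for $k$-SUM. If in addition all weights are equal, we reach the exponent $k/2-10^{-4}$ unconditionally (Proposition 4.3).

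Related problems have been studied under several names. Luedtke et al. [14] prove NP-hardness for equally likely scenarios and derive strong integer programming formulations. These formulations use only the largest entries of each component and the gaps between them, as does our preliminary stage. For zero-one vectors of equal weight, the MKP is the minimum $p$-union problem, whose approximability is studied by Chlamtáč et al. [9]. Chan and Har-Peled [7] consider the smallest rectangle enclosing all but a few points in the plane. Our concern is exact solution in high dimension. In that setting we know of no earlier bound for the general MKP with exponent $ck+O(1)$ for some $c<1$.

The closest work in spirit is that of Bringmann et al. [6]. They apply meet in the middle, the method of Horowitz and Sahni [12], to approximation schemes for vector knapsack. They also show that the two-dimensional case is equivalent to $k$-SUM up to an additive constant in the exponent. Their objective is additive, whereas in the MKP the benefit of discarding one scenario depends on which others are discarded. Our main task is to remove these interactions at no cost in the exponent. Meet in the middle across a separator of a fixed pattern appears in Abboud and Lewi [1], who also encode subgraph problems as $k$-SUM. Abo Khamis et al. [2] develop related decompositions for database queries with additive inequalities.

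Section 4 uses two recent results. Alman and Vassilevska Williams [3] give a truly subcubic algorithm for Exact Triangle and a truly subquadratic one for 3-SUM. Chan et al. [8] improve on meet in the middle for $k$-SUM for every odd $k\ge5$. Theorem 3.4 is elementary and needs neither result. Other borrowed techniques are credited where they are used.

Section 2 describes the model and fixes notation. Section 3 develops the algorithm and analyzes it. Section 4 states the relation to $k$-SUM and its consequences. Section 5 treats the two-period model of [13], and Section 6 concludes. The proofs of the reductions are in the Appendix.

## 2. MOTIVATION AND NOTATION

Suppose that $n$ demand points must be stocked before their demands are known. Scenario $s\in S$ has probability $p_s$ and a non-negative demand vector $a^s$. A planner wishes to minimize the total stock while meeting all demands simultaneously with probability at least $Q$. Once the set $T$ of scenarios to be covered is chosen, the least total stock is

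$$G(T)=\sum_{i=1}^n\max_{s\in T}a_i^s .$$

In general we allow any $a^s\in\mathbb R^n$ and any weights $p_s>0$. We write $p(T)=\sum_{s\in T}p_s$ and assume $0<Q\le p(S)$. The MKP is

$$\min\{G(T):\ T\subseteq S,\ p(T)\ge Q\}.\tag{1}$$

Let $b=p(S)-Q$. A set $R\subseteq S$ is *discardable* if $p(R)\le b$, that is, if its complement is feasible in (1).

Throughout, $k$ is a given integer with $1\le k<|S|$ such that every discardable set has at most $k$ members. When $p(S)=1$, the parameter of [13] is $\min\{\lceil(1-Q)/\min_sp_s\rceil,|S|\}$. Apart from trivial instances, this is a valid choice of $k$, after lowering it by one if it equals $|S|$. The case $n=1$ is solved greedily in [13], so we assume $n\ge2$. We put $h=\lceil k/2\rceil$.

In Sections 3 and 5, an addition, subtraction or comparison of real numbers takes one step.

## 3. THE ALGORITHM

The preliminary stage rewrites the objective as a sum of non-negative profits attached to small sets of scenarios. The main stage guesses discarded scenarios two at a time, with at most $n$ choices for each pair. When no further pair can be guessed, what remains is an ordinary knapsack problem. We solve it by meet in the middle, again paying a factor of $n$ for every two scenarios.

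### 3.1. Preliminary Stage

For each $i$, let $B_i=(s_i(1),\dots,s_i(k+1))$ list $k+1$ scenarios with the largest $i$th components, in nonincreasing order of that component. Ties are broken arbitrarily. For $1\le j\le k$ define the *prefix* $P_{ij}$ and its *profit* $w_{ij}$ by

$$P_{ij}=\{s_i(1),\dots,s_i(j)\},\qquad w_{ij}=a_i^{s_i(j)}-a_i^{s_i(j+1)}\ge0 .$$

The *saving* of a set $R$ is

$$w(R)=\sum_{(i,j):\,P_{ij}\subseteq R}w_{ij}.$$

**PROPOSITION 3.1:** If $|R|\le k$, then $G(S\setminus R)=G(S)-w(R)$.

**PROOF:** Fix $i$, and let $s_i(\ell+1)$ be the first member of $B_i$ outside $R$. It attains $\max_{s\notin R}a_i^s$. We have $P_{ij}\subseteq R$ exactly when $j\le\ell$, and the profits of these prefixes add up to $a_i^{s_i(1)}-a_i^{s_i(\ell+1)}$. Summing over $i$ gives the claim. □

Hence it suffices to find a discardable set of maximum saving.

### 3.2. Main Stage

For disjoint sets $C$ and $T$, let

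$$g_C(T)=\sum_{(i,j):\,P_{ij}\setminus C=T}w_{ij}.$$

Then $g_C(\emptyset)=w(C)$, and

$$w(C\cup T)=\sum_{T'\subseteq T}g_C(T')\ \ge\ w(C)+\sum_{s\in T}g_C(\{s\}).\tag{2}$$

Equality holds if every prefix contained in $C\cup T$ has at most one member outside $C$. If $g_C(\{s\})>0$, then $s$ is the first member outside $C$ of some list. There are therefore at most $n$ such scenarios, and we call them the *items* of $C$.

When $|C|\le k-1$, let $\pi_i(C)$ consist of the first two members of $B_i$ outside $C$.

The algorithm explores a tree whose nodes are pairs $(C,i_0)$. We call $C$ the *core* of the node. The root is $(\emptyset,1)$, and a core at depth $t$ has $2t$ members. Nodes with $p(C)>b$ are skipped. At any other node, of depth $t\le h-1$, we do the following.

1. Solve the knapsack problem

$$\max\Big\{\sum_{s\in T}g_C(\{s\}):\ T\text{ is a set of items of }C,\ p(T)\le b-p(C)\Big\}.\tag{3}$$

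For an optimal $T$, record the candidate $C\cup T$. Its *score* is the right-hand side of (2).

2. If $t<h-1$, visit the children $(C\cup\pi_i(C),i)$ for $i=i_0,\dots,n$.

3. If $t=h-1$ and $k$ is even, record each discardable set $C\cup\pi_i(C)$, $i=1,\dots,n$, as a candidate. Its score is its saving.

The output is a candidate of maximum score. We illustrate the algorithm before proving that it is correct.

**EXAMPLE 1:** Take the data of Table 1 and $Q=14$. Then $G(S)=24$ and $b=6$, and we may take $k=3$.

**Table 1.** Scenarios and weights.

| $s$ | $a_1^s$ | $a_2^s$ | $a_3^s$ | $p_s$ |
|---|---|---|---|---|
| 1 | 9 | 8 | 0 | 1 |
| 2 | 9 | 0 | 1 | 2 |
| 3 | 2 | 1 | 7 | 2 |
| 4 | 1 | 8 | 2 | 3 |
| 5 | 3 | 2 | 4 | 3 |
| 6 | 4 | 3 | 3 | 9 |

The lists are $B_1=(1,2,6,5)$, $B_2=(1,4,6,5)$ and $B_3=(3,5,6,4)$. At the root the only item is scenario 3, and the score is 3. The children have cores $\{1,2\}$, $\{1,4\}$ and $\{3,5\}$.

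The core $\{1,2\}$ saves 5 and leaves capacity 3. Its items are 3, 4 and 6, with profits 3, 5 and 1. Problem (3) selects item 4, for a score of 10. The other two cores give scores 10 and 4. The algorithm discards $\{1,2,4\}$, and $G(\{3,5,6\})=14$.

**PROPOSITION 3.2:** The output is a discardable set of maximum saving.

**PROOF:** Every candidate is discardable, and by (2) its score is at most its saving. It is therefore enough to show that, for every discardable $R$, some candidate has score at least $w(R)$.

Start with $C=\emptyset$ and process $i=1,\dots,n$ in order. While $\pi_i(C)\subseteq R$, replace $C$ by $C\cup\pi_i(C)$. Stop the whole process if $|C|$ reaches $k$. The indices used are nondecreasing and $C\subseteq R$ throughout. Hence every set of fewer than $k$ members that arises is the core of a visited node.

If $|C|$ reaches $k$, then $k$ is even and $C=R$. In this case $R$ is recorded in step 3 at the preceding core.

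Otherwise let $C$ be the final core, and consider a prefix $P_{ij}\subseteq R$. Let $C'\subseteq C$ be the core at the moment when we finished processing $i$. If $P_{ij}$ had two members outside $C'$, it would contain $\pi_i(C')$. This is impossible, because $\pi_i(C')\not\subseteq R$. Thus $|P_{ij}\setminus C|\le1$, and (2) is an equality for $T=R\setminus C$. The items of $C$ that lie in $R$ form a feasible solution of (3), and the other members of $R\setminus C$ contribute zero. The score recorded in step 1 is therefore at least $w(R)$. □

### 3.3. Complexity Analysis

Let $L_j=\sum_{i=0}^j\binom ni$. The next lemma is a form of meet in the middle [12].

**LEMMA 3.3:** Let $j\ge1$. A knapsack problem with at most $n$ items, in which every feasible set has at most $2j$ members, can be solved in $O(L_j\log L_j)$ steps.

**PROOF:** Number the items by distinct integers in $\{1,\dots,n\}$, and put $\max\emptyset=0$ and $\min\emptyset=n+1$. Every feasible set has the form $X\cup Y$ with $|X|,|Y|\le j$ and $\max X<\min Y$.

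Generate all sets of at most $j$ items, with their weights and profits. Each is obtained in constant time by appending an item to a smaller set. Sort the sets by weight and place them, initially inactive, at the leaves of a balanced binary tree. Each tree node stores the most profitable active set below it.

For $q=1,\dots,n+1$, first activate all $X$ with $\max X=q-1$. Then, for each $Y$ with $\min Y=q$, find the most profitable active set that fits in the capacity left by $Y$. Return the best union found. There are at most $L_j$ activations and $L_j$ queries, and each takes $O(\log L_j)$ steps. □

Define the Delannoy number

$$\Lambda(n,h)=\sum_{j\ge0}2^j\binom nj\binom hj .$$

**THEOREM 3.4:** For arbitrary real vectors and positive real weights, the MKP can be solved deterministically in $O\big(n|S|+k\,\Lambda(n,h)\log n\big)$ steps. In particular, it can be solved in

$$O\big(n|S|+n^{\lceil k/2\rceil}\log n\big)$$

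steps. The implied constants are absolute.

**PROOF:** Correctness follows from Propositions 3.1 and 3.2. Linear-time selection and sorting produce the lists in $O(n|S|+nk\log(k+1))$ steps. This is within the first bound, because $\Lambda(n,h)\ge2nh\ge nk$.

A node at depth $t$ is determined by a nondecreasing sequence of $t$ indices. There are at most $\binom{n+t-1}{t}$ of them.

At such a node, one scan of the lists gives $w(C)$, the pairs $\pi_i(C)$, and the items with their profits, in $O(nk)$ steps. If $P_{ij}\setminus C$ has two members, it equals $\pi_i(C)$. Sorting the $n$ pairs therefore gives all values $g_C(\pi_i(C))$. Each score in step 3 is then a sum of four known terms, by the identity in (2).

A feasible set in (3) has at most $k-2t\le2(h-t)$ members, so Lemma 3.3 applies with $j=h-t\ge1$. Since $n<L_{h-t}\le(n+1)^h$, the total work at the node is $O(kL_{h-t}\log n)$.

Writing $[z^h]$ for the coefficient of $z^h$, we have

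$$\sum_{t=0}^{h}\binom{n+t-1}{t}L_{h-t}
=[z^h]\frac{(1+z)^n}{(1-z)^{n+1}}
=[z^h]\sum_{j}\binom nj\frac{(2z)^j}{(1-z)^{j+1}}
=\Lambda(n,h).$$

This proves the first bound.

For the second, evaluate the same series at $z=3/(2n)\le3/4$. Its coefficients are non-negative, and $1-z\ge e^{-2z}$ on $[0,3/4]$. Hence

$$\Lambda(n,h)\le z^{-h}e^{nz+2(n+1)z}\le e^6\,(2n/3)^h .$$

As $k(2/3)^h$ is bounded, $k\Lambda(n,h)=O(n^h)$. □

For a numerical comparison, take $n=50$ and $k=10$, so that $n^k\approx9.8\cdot10^{16}$. A more careful enumeration of prefixes, which records only how many new scenarios are taken from each list, has $\binom{n+k}{k}\approx7.5\cdot10^{10}$ cases. In contrast, $\Lambda(n,h)\approx8.8\cdot10^7$. These are worst-case counts, not measured running times.

## 4. THE MKP AND $k$-SUM

In this section and in the Appendix, $k\ge3$ is fixed and constants may depend on it. We use a word RAM with $O(\log n)$-bit words. The notation $\tilde O$ hides powers of $\log n$, and

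$$\delta=10^{-4}.$$

All input numbers are *polynomially bounded integers*, that is, integers of absolute value at most $n^c$ for a constant $c$. A time bound is understood to hold for each fixed $c$.

Let $\mathrm{MKP}_k$ denote the MKP with such data in *presorted* form. Its input consists of $b$ and the lists $B_i$, where each entry $s$ of $B_i$ carries $a_i^s$ and $p_s$. Its output is an optimal discardable set. This input has size $O(n)$ and is obtained from the full matrix in time $O(n|S|)$.

In $k$-SUM we are given $k$ lists of $n$ integers, and ask whether one can choose an integer from each list so that the sum is zero. In *Exact Triangle* we are given a complete tripartite graph with integer edge weights, and ask whether some triangle has weight zero. We use the following results, both for polynomially bounded integers.

* Exact Triangle on $n$ vertices is solvable deterministically in time $O(n^{2.9983})$, and 3-SUM in time $O(n^{1.9992})$ [3, Theorem 2].
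* For every odd $k\ge5$ there is $\varepsilon_k>0$ such that $k$-SUM is solvable by a randomized algorithm in time $O(n^{\lceil k/2\rceil-\varepsilon_k})$ [8].

**THEOREM 4.1:** Let $k\ge3$ and $\alpha\ge1$.

(i) If $\mathrm{MKP}_k$ is solvable in time $\tilde O(n^\alpha)$, then so is $k$-SUM.

(ii) If $k$-SUM is solvable in time $\tilde O(n^\alpha)$, then $\mathrm{MKP}_k$ is solvable in time $\tilde O(n^\alpha+n^{k/2-\delta})$.

Both statements hold for deterministic algorithms, and both hold for bounded-error randomized algorithms.

Part (i) adapts the knapsack reduction of [13]; the substance is in part (ii). That part does not follow by using a faster routine in step 1 of our algorithm, since for even $k$ step 3 alone may examine on the order of $n^{k/2}$ sets. Both parts are proved in the Appendix.

**COROLLARY 4.2:**

(i) $\mathrm{MKP}_3$ is solvable deterministically in time $\tilde O(n^{1.9992})$.

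(ii) For every odd $k\ge5$, $\mathrm{MKP}_k$ is solvable by a randomized algorithm in time $O(n^{\lceil k/2\rceil-\varepsilon})$, for some $\varepsilon>0$ depending on $k$.

(iii) For every even $k\ge4$, $\mathrm{MKP}_k$ is solvable in time $O(n^{k/2-\varepsilon})$ for some $\varepsilon>0$ if and only if the same is true of $k$-SUM.

**PROOF:** Parts (i) and (ii) follow from Theorem 4.1(ii) and the results quoted above. Part (iii) follows from the two parts of Theorem 4.1. □

We know of no such $k$-SUM algorithm for any even $k$. The obstacle arises only for unequal weights, as the next proposition shows. Its proof is also in the Appendix.

**PROPOSITION 4.3:** For every $k\ge3$, instances of $\mathrm{MKP}_k$ in which all weights are equal are solvable deterministically in time $\tilde O(n^{k/2-\delta})$.

## 5. THE TWO-PERIOD MODEL

In the two-period model of [13, (8)–(15)], stock is placed at the demand points at unit cost $C_X$ and at a depot at unit cost $C_Y$. It may be redistributed free of charge after the first period. The first-period demands $d^s$, $s\in S^1$, must be met with probability at least $Q_1$. Given each $s$, the second-period demands $d^t$, $t\in S^2$, have probabilities $p_{st}$ and must be met with probability at least $Q_2$.

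Theorem 5.1 and Proposition 5.3 of [13] solve this model as follows. Solve the first-period MKP, obtaining stocks $\hat x$ with total $\hat X$. For each $s\in S^1$, solve the MKP with vectors $d^s+d^t-\hat x$, weights $p_{st}$ and threshold $Q_2$, omitting scenarios with $p_{st}=0$. Let $\hat Y$ be the maximum of zero and these $|S^1|$ optimal values. The optimal totals at the demand points and at the depot are $(\hat X,\hat Y)$ if $C_X\ge C_Y$, and $(\hat X+\hat Y,0)$ otherwise.

**COROLLARY 5.1:** Let $Q_1,Q_2>0$. Suppose that at most $k_1$ scenarios can be discarded in the first-period MKP, and at most $k_2$ in each second-period MKP. Then the optimal totals can be computed in

$$O\Big(n|S^1||S^2|+\big(n^{\lceil k_1/2\rceil}+|S^1|\,n^{\lceil k_2/2\rceil}\big)\log n\Big)$$

steps.

**PROOF:** Apply Theorem 3.4 to each of the $1+|S^1|$ problems. □

## 6. SUMMARY AND CONCLUSIONS

We have lowered the exponent of $n$ for the MKP from $k$ to $\lceil k/2\rceil$, by a combinatorial algorithm that accepts arbitrary real data. For fixed $k\ge3$ and presorted, polynomially bounded integers, further progress down to the exponent $k/2-10^{-4}$ is equivalent to the same progress on $k$-SUM.

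We leave open whether the equivalence extends to real data or to much smaller exponents. Our results concern the dependence on $n$; for fixed $n$ and growing $k$, they do not improve the bound $O(k^n)$ noted in [13]. The algorithms of Section 4 have very large constants. The algorithm of Section 3 needs only sorting and binary trees, and a computational comparison with integer programming methods would be of interest.

## APPENDIX

We first prove part (i) of Theorem 4.1. We then classify the possible optimal sets into three types (Lemma A2) and give a search procedure for each type (Lemmas A4–A6). Part (ii) and Proposition 4.3 follow from these lemmas.

**PROOF OF THEOREM 4.1(i):** Take $k$ lists, each with $n\ge2$ integers in $[-U,U]$, and let $M=2kU+1$. For each entry $y$ of list $j$, create a scenario $s$ with weight

$$p_s=M\big((k+1)^k+(k+1)^{j-1}\big)+y+U .$$

Let $a^s$ be $p_s$ times the $s$th unit vector of $\mathbb R^{kn}$, and put

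$$b=M\Big(k(k+1)^k+\sum_{j=1}^k(k+1)^{j-1}\Big)+kU .$$

Any $k+1$ scenarios weigh at least $M(k+1)^{k+1}>b$. Thus $Q=p(S)-b>0$, and at most $k$ scenarios can be discarded. The list $B_s$ consists of $s$ followed by any $k$ other scenarios, so the presorted instance is written down in time $O(n)$.

Every discardable set $R$ has $w(R)=p(R)\le b$. Its terms $y+U$ add up to less than $M$, and it has at most $k$ members from each of the given lists. Compare $p(R)$ and $b$ first modulo $M$, and then digit by digit in base $k+1$. This shows that $p(R)=b$ exactly when $R$ has one member from each list and the corresponding integers sum to zero. Hence the maximum saving equals $b$ if and only if the $k$-SUM instance has a solution. □

### A.1. Three Types of Sets

Let $V$ consist of the scenarios that occur in prefixes, together with $k$ dummy elements of weight zero that lie in no prefix. Any discardable subset of $V$ can be padded with dummies. Our task is therefore to maximize $w(R)$ over sets $R\subseteq V$ with $|R|=k$ and $p(R)\le b$.

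Store the total profit of each distinct prefix in a search tree. Then $w(W)$ can be evaluated in time $O(\log n)$ whenever $|W|\le k$.

Let $\Gamma$ be the graph on $V$ in which two vertices are adjacent if some prefix contains both. It has $O(n)$ vertices and edges, and every prefix is a clique. A vertex is *large* if its degree in $\Gamma$ exceeds $n^{1/2}$, and *small* otherwise. A small vertex is *tiny* if its degree is at most $n^{1/2-\delta}$. There are $O(n^{1/2})$ large vertices and $O(n^{1/2+\delta})$ vertices that are not tiny. Splitting vertices by degree in this way follows [5].

We build vertex sets from the empty set by the operations of Table 2. The *price* of a set is the least total price of a sequence of operations that builds it. A set is *cheap* if it has at most $k$ vertices and price at most $k/2-\delta$.

**Table 2.** Operations and prices.

| Operation | Price |
|---|---|
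| Add any vertex | $1$ |
| Add both ends of an edge | $1$ |
| Add a large vertex | $1/2$ |
| Add a neighbor of a small vertex already present | $1/2$ |
| Add a neighbor of a tiny vertex already present | $1/2-\delta$ |

**LEMMA A1:** All cheap sets can be listed in time $\tilde O(n^{k/2-\delta})$.

**PROOF:** We may assume that each operation adds a new vertex, so at most $k$ operations are used. There are only constantly many sequences of operation types. An operation of price $\rho$ has $O(n^\rho)$ outcomes, which can be read from precomputed lists. Multiplying these bounds along a sequence gives the claim. □

The next lemma is the main step. Its proof uses a crown decomposition, in the sense of [10], in which the head consists of large vertices.

**LEMMA A2:** Every $R\subseteq V$ with $|R|=k$ is of at least one of the following types.

(a) $R=R_1\cup R_2$, where $R_1$ and $R_2$ are cheap and no edge joins $R_1\setminus R_2$ to $R_2\setminus R_1$.

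(b) Some vertex of $R$ belongs to every edge of the induced graph $\Gamma[R]$.

(c) $R$ contains no tiny vertex.

**PROOF:** In this proof neighbors are taken in $\Gamma[R]$, while "large", "small" and "tiny" still refer to degrees in $\Gamma$. A *component* is a connected component of the graph induced by the small vertices of $R$. A component with $m\ge2$ vertices has price at most $m/2$: start with an edge and add neighbors one at a time.

Let $I$ be the set of vertices that form one-vertex components. All their neighbors are large. Writing $N(J)$ for the set of neighbors of $J$, choose $J\subseteq I$ to maximize

$$d=|J|-|N(J)|.$$

Then $d\ge0$, and we take $J=\emptyset$ if the maximum is zero. Put $H=N(J)$ and $K=R\setminus(J\cup H)$. Let $\eta=|H|$ and $\kappa=|K|$, so that

$$k=2\eta+d+\kappa .$$

We need two matchings.

* *$H$ can be matched into $J$.* Otherwise Hall's theorem gives $H'\subseteq H$ with fewer than $|H'|$ neighbors in $J$. Deleting these neighbors from $J$ removes all of $H'$ from $N(J)$, and so increases $d$.
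* *$I\setminus J$ can be matched into the large vertices of $K$.* Otherwise some $J'\subseteq I\setminus J$ has $|N(J')\setminus H|<|J'|$. Adding $J'$ to $J$ increases $d$.

By the second matching, $K$ is partitioned into *pieces*: components with at least two vertices, matching edges, and single large vertices. Each piece has price at most half its size. Hence $K$ has price at most $\kappa/2$.

*Case 1: $d\ge1$.* Give mass 1 to each of the $\eta$ matched vertices of $J$, and mass 2 to each of its other $d$ vertices. If $J_1\subseteq J$ has mass $\sigma$, then $H\cup J_1$ has price at most $(\eta+\sigma)/2$. To see this, add each matched vertex of $J_1$ together with its partner, add each unmatched vertex alone, and add the rest of $H$ as large vertices.

Put

$$R_1=H\cup J_1\cup K,\qquad R_2=H\cup(J\setminus J_1).$$

Since $N(J)=H$, no edge joins $R_1\setminus R_2$ to $R_2\setminus R_1$. The prices of $R_1$ and $R_2$ are at most $(\eta+\sigma+\kappa)/2$ and $(2\eta+2d-\sigma)/2$, respectively. Both are at most $(k-1)/2$, and so $R$ is of type (a), provided that

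$$d+1-\kappa\le\sigma\le\eta+d-1.\tag{4}$$

If $\eta\ge1$, every integer from $0$ to $\eta+2d$ is the mass of a subset of $J$. The choice $\sigma=\eta+d-1$ satisfies (4) unless $\eta=1$ and $\kappa=0$. In that exceptional case the vertex of $H$ belongs to every edge, and $R$ is of type (b).

If $\eta=0$ and $\kappa\ge3$, take $|J_1|=\lfloor(d-1)/2\rfloor$. Then $d-2\le\sigma\le d-1$, and (4) holds. If $\eta=0$ and $\kappa\le2$, then $\Gamma[R]$ has at most one edge, and $R$ is of type (b).

*Case 2: $d=0$.* Now $K=R$. Assume that $R$ is not of type (c), and let $v\in R$ be tiny.

Suppose first that there are two distinct components $Z_1$ and $Z_2$. Deleting a component from $R$ either deletes a piece or turns a matching edge into a single large vertex. Hence $R\setminus Z_1$ and $R\setminus Z_2$ have price at most $(k-1)/2$. No edge joins $Z_1$ to $Z_2$, so $R$ is of type (a).

Suppose next that there is only one component. We use the following observation. If the small vertices of a set induce a connected graph and one of them is already present, then the rest of the set can be added at price $1/2$ per vertex.

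The vertex $v$ has a neighbor, since otherwise $J=\{v\}$ would give $d\ge1$. If it has two neighbors $u$ and $u'$, start with the edge $uv$ and add $u'$ at price $1/2-\delta$. By the observation, $R$ has price at most

$$1+\Big(\frac12-\delta\Big)+\frac{k-3}2=\frac k2-\delta .$$

Then (a) holds with $R_1=R_2=R$.

Finally, suppose that $u$ is the only neighbor of $v$. The set $R_2=\{u,v\}$ has price at most 1, and is cheap because $k\ge3$. We choose $R_1$ as follows.

* If $u$ is large, let $R_1=R\setminus\{v\}$. All its vertices are large.
* If $u$ is small and has a neighbor $u'\ne v$, let $R_1=R\setminus\{v\}$. Its small vertices are still connected, because $v$ is a leaf. Starting with the edge $uu'$ gives price at most $(k-1)/2$.
* If $u$ is small and has no other neighbor, let $R_1=R\setminus\{u,v\}$. All its vertices are large.

In each case $R_1$ is cheap and (a) holds. □

### A.2. Searching for Each Type

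We use the known device of replacing inequalities by equations on leading bits [17]; see also [6].

**LEMMA A3:** Let $r$ be constant, and let $e_j$ range over a finite set $E_j$ for $j=1,\dots,r$. Consider constantly many conditions, each comparing a sum $\sum_jf_j(e_j)$ with a given number by $=$, $\le$ or $\ge$. Suppose that all values are polynomially bounded integers. In time $\tilde O(\sum_j|E_j|)$ one can construct $\tilde O(1)$ equations $\sum_jF_j(e_j)=0$, with polynomially bounded integer values, such that a tuple satisfies all the conditions if and only if it satisfies at least one of the equations.

**PROOF:** After changing signs and shifting, an inequality reads $\sum_jf_j\le c$ with all $f_j\ge0$. If $c<0$ it has no solution. Otherwise choose $\lambda=O(\log n)$ such that $c$ and all values of the $f_j$ are less than $2^\lambda$, and let

$$\Delta_\ell=\lfloor c/2^\ell\rfloor-\sum_j\lfloor f_j/2^\ell\rfloor .$$

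We claim that the inequality holds if and only if either $0\le\Delta_0\le r-1$, or $r\le\Delta_\ell\le2r-1$ for some $0\le\ell<\lambda$.

Either alternative is sufficient, because $c-\sum_jf_j=\Delta_0\ge2^\ell(\Delta_\ell-r)$. Conversely, suppose that $\Delta_0\ge r$. Since $\Delta_\lambda=0$, there is an $\ell<\lambda$ with $\Delta_\ell\ge r>\Delta_{\ell+1}$. Then $\Delta_\ell\le2\Delta_{\ell+1}+1\le2r-1$. This proves the claim.

Each inequality is thus a disjunction of $O(\log n)$ equations. Expanding gives $\tilde O(1)$ systems, each with constantly many equations. Move each right-hand side into the first summand, and write a system as $\Sigma_0=\Sigma_1=\dots=0$. Choose a polynomially bounded integer $M$ larger than every possible $|\Sigma_i|$. The system is equivalent to the single equation $\sum_iM^i\Sigma_i=0$. □

Fix an integer $z$ with $0\le z\le w(V)$ and a coloring of $V$ with colors $1,\dots,k$. A *solution* is a set $R\subseteq V$ with $|R|=k$, $p(R)\le b$ and $w(R)\ge z$. A set is *colorful* if its vertices have distinct colors. A *test* for a type is a procedure that accepts whenever a colorful solution of that type exists, and accepts only if some solution exists.

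In the calls to $k$-SUM and Exact Triangle below, instances with an empty list or part are skipped. Other lists and parts are padded by repetition to the stated size, so that the numbers are polynomially bounded in that size.

**LEMMA A4:** Type (a) has a test that runs in time $\tilde O(n^{k/2-\delta})$.

**PROOF:** List the colorful cheap sets by Lemma A1. Consider each pair of color sets $\Theta_1,\Theta_2$ with union $\{1,\dots,k\}$. Group the listed sets whose color set is $\Theta_1$ or $\Theta_2$ according to their part $H$ with colors in $\Theta_1\cap\Theta_2$. Within each group, look for $R_1$ with color set $\Theta_1$ and $R_2$ with color set $\Theta_2$ such that

$$p(R_1)+p(R_2)-p(H)\le b,\qquad w(R_1)+w(R_2)-w(H)\ge z .$$

To do so, sort the sets $R_2$ by weight, compute running maxima of their savings, and make one binary search for each $R_1$. The total time is as stated.

For any such pair, $R_1\cap R_2=H$ and $|R_1\cup R_2|=k$. The expression $w(R_1)+w(R_2)-w(H)$ is the total profit of the prefixes contained in $R_1$ or in $R_2$. It is at most $w(R_1\cup R_2)$, so the union is a solution.

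Conversely, let $R=R_1\cup R_2$ be a colorful solution as in (a). A prefix contained in $R$ is a clique, and so lies in $R_1$ or in $R_2$. The expression then equals $w(R)$, and the test accepts. □

**LEMMA A5:** If $k$-SUM is solvable in time $\tilde O(n^\alpha)$, where $\alpha\ge1$, then type (b) has a test that runs in time $\tilde O(n^\alpha)$.

**PROOF:** Number the vertices. Consider each color $j_0$ and each set $\Theta$ of other colors. We form one list of $O(n)$ entries for every color $j$.

* For $j=j_0$, the entries are the vertices $u$ of that color, with weight $p_u$, profit $w(\{u\})$ and label $u$.
* For $j\in\Theta$, the entries are the edges $uv$ with $u$ of color $j_0$ and $v$ of color $j$. Such an entry has weight $p_v$, profit $w(\{u,v\})-w(\{u\})$ and label $u$.
* For any other $j$, the entries are the vertices $v$ of that color, with weight $p_v$ and profit $w(\{v\})$.

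We ask for one entry from each list such that all labels agree, the total weight is at most $b$, and the total profit is at least $z$. As in [1], agreement of labels is expressed by equations, one for each $j\in\Theta$. Lemma A3 turns the question into $\tilde O(1)$ instances of $k$-SUM with lists of size $O(n)$.

A valid choice describes a colorful $k$-set $R$ with $p(R)\le b$. The profits of its entries account for disjoint families of prefixes contained in $R$. Hence $w(R)\ge z$.

Conversely, let $R$ be a colorful solution in which $u$ belongs to every edge. Take $j_0$ to be the color of $u$, and $\Theta$ to be the colors of its neighbors in $R$. Every prefix contained in $R$ is a single vertex or an edge at $u$. The corresponding entries therefore have total profit exactly $w(R)$, and the test accepts. □

The last test groups vertices into three parts, following Nešetřil and Poljak [16]. Before doing so, it guesses vertices in order to remove interactions among all three parts. Fischer et al. [11] use a related idea for maximum coverage.

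**LEMMA A6:** Type (c) has a test that runs in time $\tilde O(n^{k/2-\delta})$.

**PROOF:** Put $q=\lfloor k/3\rfloor\ge1$, $\beta=1/2+\delta$ and $\tau=2.9983$. Call a set of three vertices a *triple* if it is contained in a prefix. There are $O(n)$ triples.

For $t=0,\dots,q$, enumerate the colorful sets $C$ that are disjoint unions of $t$ triples and $k-3q$ non-tiny vertices. There are $O(n^{t+\beta(k-3q)})$ of them. If $t=q$, check directly whether $C$ is a solution.

Otherwise divide the unused colors into three groups of size $q-t$, in any fixed way. For $j=1,2,3$, let $X_j$ range over the sets that consist of one non-tiny vertex of each color in group $j$. There are $O(n^{\beta(q-t)})$ choices for each $X_j$. With $X_4=X_1$, define

$$\varphi=w(C)+\sum_{j=1}^3\big(w(C\cup X_j\cup X_{j+1})-w(C\cup X_j)\big).$$

A prefix contained in $C\cup X_1\cup X_2\cup X_3$ contributes nothing to $\varphi$ if it meets all three $X_j$. Otherwise it contributes its profit exactly once. Therefore the conditions

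$$\varphi\ge z,\qquad p(C)+\sum_{j=1}^3p(X_j)\le b\tag{5}$$

imply that this union is a solution.

For fixed $C$, both left-hand sides in (5) are sums of functions of the pairs $(X_1,X_2)$, $(X_2,X_3)$ and $(X_3,X_1)$. By Lemma A3, we can decide whether (5) is satisfiable through $\tilde O(1)$ instances of Exact Triangle. By [3, Theorem 2], this takes time $\tilde O(n^{\beta\tau(q-t)})$.

Since $\beta\tau\ge1$ and $k\le5q$, the overall exponent is at most

$$t+\beta(k-3q)+\beta\tau(q-t)\le\beta(k-0.0017q)\le\frac k2+5\delta q-0.00085q\le\frac k2-\delta .$$

Now let $R$ be a colorful solution with no tiny vertex. Choose a maximal family of disjoint triples in $R$, say $t$ of them. Form $C$ from these triples and any $k-3q$ further vertices of $R$. By maximality, no prefix has three vertices in $R\setminus C$. Hence either $C=R$, or the color groups divide $R\setminus C$ into sets $X_1,X_2,X_3$ with $\varphi=w(R)$. In both cases the test accepts. □

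### A.3. Completing the Proofs

**PROOF OF THEOREM 4.1(ii):** We use color coding [4]. For fixed $k$, one can construct deterministically, in time $\tilde O(n)$, a family of $O(\log n)$ colorings such that every $k$-subset of $V$ is colorful under at least one of them [15]. Run the tests of Lemmas A4–A6 for each coloring. By Lemma A2, some test accepts if and only if a solution exists. Binary search on $z$ then gives the maximum saving.

To recover an optimal set, fix $z$ at this maximum. While more than $k$ vertices remain, divide them into $k+1$ groups of nearly equal size. Any given solution avoids one of the groups. Hence at most $k+1$ runs of the decision procedure identify a group that can be deleted, along with the prefixes that meet it, while a solution survives. The procedure still applies after deletions, since it uses only that there are $O(n)$ vertices and $O(n)$ nonempty sets of size at most $k$ with non-negative profits. After $O(\log n)$ rounds exactly $k$ vertices remain. Removing the dummies gives an optimal discardable set.

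The total time is $\tilde O(n^\alpha+n^{k/2-\delta})$. If the $k$-SUM algorithm is randomized, we repeat each call $O(\log n)$ times and take the majority answer. All other steps are deterministic. □

**PROOF OF PROPOSITION 4.3:** Let $k'\le k$ be the largest number of scenarios that can be discarded. If $k'\le2$, the problem is trivial or is solved by the main stage of Section 3 in time $O(n\log n)$. Otherwise truncate the lists and replace $k$ by $k'$. Every $k$-subset of $V$ now has weight at most $b$.

It suffices to replace Lemma A5, which is the only place where $k$-SUM is used. For $u\in R$ we have

$$w(R)\ge w(\{u\})+\sum_{v\in R\setminus\{u\}}\big(w(\{u,v\})-w(\{u\})\big),$$

with equality if $u$ belongs to every edge of $\Gamma[R]$. Maximizing the right-hand side over $u$ and $R$, and comparing the result with $z$, is therefore a test for type (b).

For fixed $u$ we need the $k-1$ largest summands. The summand of $v$ is at least $w(\{v\})$, with equality when $v$ is not adjacent to $u$. Thus we need only examine the neighbors of $u$ and the $k$ vertices with the largest values $w(\{v\})$. Summed over all $u$, this takes time $\tilde O(n)$. The rest of the proof of Theorem 4.1(ii) is unchanged. □
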